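# The price of translation invariance: sharp limits for MMD as a surrogate for the Wasserstein distance on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a translation invariant maximum mean discrepancy (MMD), with a continuous and possibly unbounded kernel, can replace the Wasserstein distance $W_1$ on distributions with a bounded moment of order $q>1$. For one-sample tests that compare the empirical MMD with a threshold independent of the sample, the best worst-case separation rate in $W_1$ is $n^{-\min\{1/d,\ q/(2q+d),\ 1-1/q\}}$, up to a logarithmic factor for at most two values of $q$. The lower bound comes from one explicit pair of discrete distributions for each $n$, which defeats all these kernels at once. The exponent is minimax if and only if $q\le 1-d/2+\sqrt{1+d^2/4}$, which on the real line is the golden ratio. MMDs without invariance reach the minimax exponent for every $q$. We also prove that some translation invariant MMD satisfies $W_1\le C\,\mathrm{MMD}^\rho$ on the moment class if and only if $\rho\le 2q/(2q+d)$ and $\rho<2/d$.

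**Keywords:** Maximum Mean Discrepancy, translation invariance, Wasserstein distance, one-sample test, Rudin–Shapiro polynomials.

## 1 Introduction

**Background.** The MMD $d_k$ of a kernel $k$ is easy to compute from samples (Gretton et al., 2012), which makes it an attractive replacement for the Wasserstein distance. Modeste and Dombry (2024) described all translation invariant MMDs with a continuous kernel. This class contains unbounded kernels, such as the energy kernels, which are sensitive to tails.

They gave two kinds of quantitative support for the replacement. The first concerns the moment class
$$\mathcal T_q=\Big\{\mu\in\mathcal P:\int\|x\|^q\,\mu(\mathrm dx)\le1\Big\},\qquad q>1.$$
Their Proposition 17 shows that the energy kernel of order $\alpha\in(0,1)$ satisfies
$$W_1(\mu,\nu)\le C\,d_k(\mu,\nu)^\rho,\qquad \mu,\nu\in\mathcal T_q,\tag{1}$$
with $\rho=(q-1)/(q(d+\alpha+1)-\alpha)$. The second is a simulation of a one-sample test against heavy-tailed alternatives, in which an unbounded kernel comes close to the power of the Wasserstein test. We ask how far these two findings can be pushed by choosing the best kernel in the whole class.

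**Related works.** Vayer and Gribonval (2023) proved that $\rho\le2/d$ is necessary for bounded kernels on a ball, and obtained positive results for regular densities. Pegoraro (2026) gives sharp inverse bounds for particular Fourier families of kernels. Letrouit and Mérigot (2026) study embeddings of large subsets of Wasserstein space, including kernel mean embeddings. Mohammadi (2026) transfers the exponent of Modeste and Dombry to Toscani–Fourier distances.

For testing, Balasubramanian et al. (2021) showed that a fixed kernel is suboptimal for $\chi^2$ separation. Against smooth alternatives separated in $L^2$, tuning or aggregating the bandwidth of a translation invariant kernel gives optimal or nearly optimal tests (Li and Yuan, 2024; Schrab et al., 2023). We find that no such tuning suffices for Wasserstein separation on $\mathcal T_q$ once $q$ passes an explicit threshold. Wasserstein testing on a cube was studied by Do Ba et al. (2011).

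Our upper bounds use multiscale decompositions as in Fournier and Guillin (2015), an interpolation between $L^2$ norms and moments as in Horowitz and Karandikar (1994), and truncated $\chi^2$ weights as in Balakrishnan and Wasserman (2019). Our examples use the flat polynomials of Shapiro and Rudin (Rudin, 1959).

**Main contributions.** All results concern $W_1$, and translation invariant MMDs are assumed to have continuous kernels.

- For each sample size, we construct two discrete distributions in $\mathcal T_q$ that no translation invariant MMD test with a sample-independent threshold can separate, even if its kernel is chosen knowing both (Theorem 6).
- We deduce the exact worst-case separation exponent of these tests on $\mathcal T_q$ (Theorem 9). It is minimax exactly when $q$ is at most an explicit value $q_d$. In dimensions 1 and 2, the plain Wasserstein test has a better exponent for every $q>q_d$ (Corollary 10).
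- We find all exponents $\rho$ for which some translation invariant MMD satisfies (1). Adding finitely many features to the kernel, as in Theorem 14 of Modeste and Dombry, gains nothing (Theorem 3).

**Structure of the paper.** Section 2 presents the basic construction and the optimal form of (1). Section 3 treats the one-sample test, and Section 4 concludes. The proofs are gathered in Section 5.

**Notation.** We write $\mathcal P$ for the probability measures on $\mathbb R^d$ and $e_1,\dots,e_d$ for the canonical basis. For a signed measure $\sigma$, we denote its total variation measure by $|\sigma|$ and put $\sigma(f)=\int f\,\mathrm d\sigma$ and $\hat\sigma(\xi)=\int e^{ix\cdot\xi}\sigma(\mathrm dx)$. The mean embedding of $k$ is $K$, so that $K(x)=k(x,\cdot)$ and $d_k(\mu,\nu)=\|K(\mu-\nu)\|$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend on $d$, $q$ and other fixed numerical parameters. They never depend on $n$, or on a kernel that is allowed to be arbitrary. We set
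$$\theta=\frac{2q}{2q+d},\qquad \alpha_*=\frac1\theta-\frac d2=1-\frac{d(q-1)}{2q},\qquad q_d=1-\frac d2+\sqrt{1+\frac{d^2}4}.$$
Thus $q_d$ is the positive root of $q^2+(d-2)q-d$, and
$$\alpha_*>0\iff\theta<\frac2d\iff(d-2)q<d,\qquad\quad \alpha_*<\frac q2\iff\frac\theta2<1-\frac1q\iff q>q_d.\tag{2}$$

## 2 Controlling the Wasserstein distance with translation invariant MMD

### 2.1 Preliminary: translation invariant MMD

Let $\mathcal K_{\rm inv}$ be the set of continuous kernels whose MMD between probability measures is translation invariant. We use the following facts from Modeste and Dombry (2024, Corollaries 4 and 5, Propositions 7 and 8).

A kernel $k\in\mathcal K_{\rm inv}$ embeds all measures with a finite first moment. It has an even variogram $\gamma$, defined by
$$\|K(x)-K(y)\|^2=2\gamma(x-y).$$
In particular $\sqrt\gamma$ is subadditive. There are a symmetric nonnegative measure $\Lambda$ integrating $1\wedge\|\xi\|^2$ and a positive semidefinite matrix $\Sigma$ such that
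$$\langle K\sigma,K\sigma'\rangle=\int\hat\sigma\,\overline{\hat\sigma'}\,\mathrm d\Lambda+\Big(\int x\,\mathrm d\sigma\Big)^{T}\Sigma\Big(\int x\,\mathrm d\sigma'\Big)\tag{3}$$
for all signed measures $\sigma,\sigma'$ with total mass zero and a finite first moment.

The energy kernel $k_\alpha(x,y)=\|x\|^{2\alpha}+\|y\|^{2\alpha}-\|x-y\|^{2\alpha}$, $0<\alpha<1$, has $\Sigma=0$ and $\Lambda(\mathrm d\xi)$ proportional to $\|\xi\|^{-d-2\alpha}\mathrm d\xi$. We denote its MMD by $d_\alpha$.

The class $\mathcal K_{\rm inv}$ is stable under dilations of $\mathbb R^d$, so normalizing the moment bound to 1 loses no generality.

### 2.2 A perturbation that is small at every frequency

If $L$ is a power of two, the Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_L\in\{-1,1\}$ satisfy
$$\sup_{t\in\mathbb R}\Big|\sum_{l=1}^L\epsilon_le^{ilt}\Big|\le\sqrt{2L}.\tag{4}$$

**Definition 1.** For $L$ a power of two, let
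$$\sigma_L=\frac1{2L^d}\sum_{z\in\{1,\dots,L\}^d}\epsilon_{z_1}\cdots\epsilon_{z_d}\,\big(\delta_{3z-e_1}-2\delta_{3z}+\delta_{3z+e_1}\big).$$

The triples of atoms are disjoint and lie in $\mathbb Z^d\cap[2,4L]^d$. The positive and negative parts of $\sigma_L$ are probability measures, and one is carried to the other by steps $\pm e_1$. They are therefore at Wasserstein distance 1. Every translation invariant MMD sees them as much closer.

**Lemma 2.** *For all $k\in\mathcal K_{\rm inv}$ and $x,y\in\mathbb R^d$,*
$$\|K\sigma_L\|^2\lesssim L^{-d}\gamma(e_1),\qquad |\langle K\sigma_L,K(x)-K(y)\rangle|\lesssim L^{-d/2}\gamma(e_1).$$

The second bound is uniform in $x$ and $y$ although $k$ may be unbounded. This is why the definition uses second differences.

### 2.3 The optimal exponent

**Theorem 3.** *Let $q>1$ and $\rho>0$.*

1. *Inequality (1) holds for some $k\in\mathcal K_{\rm inv}$ and some finite constant if and only if $\rho\le2q/(2q+d)$ and $\rho<2/d$.*
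2. *If $(d-2)q<d$, the exponent $2q/(2q+d)$ is attained by $k_\alpha+k_\beta$ whenever $0<\alpha<\alpha_*<\beta<1$.*
3. *The two conditions remain necessary for kernels $k_0(x,y)+\sum_{i=1}^Nf_i(x)f_i(y)$, with $k_0\in\mathcal K_{\rm inv}$ and arbitrary real functions $f_i$, even if (1) is required only for finitely supported measures.*

The restriction $\rho\le2q/(2q+d)$ disappears when invariance is dropped.

**Proposition 4.** *If $0<\rho\le1$ and $\rho<2/d$, then (1) holds for some measurable kernel that embeds all of $\mathcal T_q$.*

**Example 1.** Let $d=1$ and $q=2$. The exponent of Modeste and Dombry is $1/(4+\alpha)$. The best translation invariant exponent is $4/5$, attained by $k_{1/2}+k_{7/8}$. Without invariance the exponent 1 is possible.

## 3 Application to the One Sample Test

### 3.1 Tests and separation rates

We observe an independent sample $X_1,\dots,X_n$ from $P$, with empirical measure $P_n$, and test whether $P$ equals a known distribution $P_0$. Consider the statistics
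$$n^2d_k^2(P_n,P_0),\qquad \sum_{i\ne j}\big\langle K(X_i)-K(P_0),K(X_j)-K(P_0)\big\rangle,\qquad n^2d_k^2(P_n,P_{0,n'}).\tag{5}$$
Up to scaling, the first two are the usual biased and unbiased estimates. The third is the one used by Modeste and Dombry, where $P_{0,n'}$ is the empirical measure of $n'\ge n$ independent simulations from $P_0$.

**Definition 5.** An *MMD test* rejects when a given statistic from (5) exceeds a threshold. The threshold is deterministic, or random and independent of the samples entering the statistic, as in Monte Carlo calibration. The test is *invariant* if $k\in\mathcal K_{\rm inv}$. The kernel and the threshold may depend on $n$ and $P_0$.

Fix $\tau\in(0,1/2)$. The *separation rate* of a class of tests is the infimum of the $\varepsilon$ with the following property. For every $P_0\in\mathcal T_q$, some test in the class rejects with probability at most $\tau$ under $P_0$, and with probability at least $1-\tau$ under every $P\in\mathcal T_q$ with $W_1(P,P_0)\ge\varepsilon$.

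We write $\varepsilon_n^{\rm inv}\ge\varepsilon_n^{\rm MMD}\ge\varepsilon_n^{\rm all}$ for the rates of invariant MMD tests, MMD tests and all tests. The relevant exponents are
$$r_{\rm inv}=\min\Big\{\frac1d,\frac q{2q+d},1-\frac1q\Big\},\quad r_W=\min\Big\{\frac1d,\frac12,1-\frac1q\Big\},\quad r_{\rm all}=\min\Big\{\frac2d,\frac12,1-\frac1q\Big\}.$$

By Fournier and Guillin (2015, Theorem 1), $\mathbb E\,W_1(P_n,P)\le n^{-r_W+o(1)}$ uniformly on $\mathcal T_q$, and the bound is $O(n^{-1/2})$ when $d=1$ and $q>2$. The *Wasserstein test* rejects when $W_1(P_n,P_0)$ exceeds its null quantile of order $1-\tau$. By the triangle and Markov inequalities, its separation rate is at most $n^{-r_W+o(1)}$.

### 3.2 A negative answer for all kernels at once

Theorem 3 does not by itself limit the power of a test. The kernel may change with $n$, and a calibrated test can detect a shift much smaller than the typical size of its statistic. We therefore compare the laws of the statistic under the null and the alternative.

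**Theorem 6.** *There are $c,C>0$, depending only on $d$ and $q$, with the following property. For all $n\ge2$ and $\delta\in(0,1/8]$, there are finitely supported $P_0,P\in\mathcal T_q$ on $[0,\infty)^d$ such that*
$$W_1(P,P_0)\ge c\,\delta\,n^{-r_{\rm inv}}$$
*and, for every invariant MMD test of $P_0$,*
$$\big|\mathbb P_P(\text{reject})-\mathbb P_{P_0}(\text{reject})\big|\le C(\delta^{1/6}+n^{-c}).$$

An invariant kernel that resolves a unit displacement in the tail must also resolve it near the origin. Near the origin there are many observations, and their random fluctuations hide the signal from the tail.

**Remark 7.** The theorem covers three further procedures.

- The pair does not depend on $k$, so the kernel may be chosen knowing $P$, or learned on independent data and then calibrated.
- The kernels that Modeste and Dombry (2024, Theorem 14) introduce to metrize $W_1$ replace $x^T\Sigma y$ by $|x|^T\Sigma|y|$, with componentwise absolute values. They agree on $[0,\infty)^d$ with members of $\mathcal K_{\rm inv}$, so they obey the same bound.
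- The proof bounds the probability that the two decisions differ under one coupling, which does not depend on $k$. Taking $\delta=n^{-\eta}$ for arbitrarily small $\eta>0$, a union bound shows that combining the decisions of $n^{o(1)}$ invariant tests cannot improve the exponent.

The gap with the Wasserstein test already occurs for a single power law null.

**Proposition 8.** *Let $d=1$ and $P_0(\{j\})\propto(1+j)^{-4}$ for $j=0,1,2,\dots$. There are alternatives $P^{(n)}$ with $\frac12P_0\le P^{(n)}\le\frac32P_0$ against which the power of the Wasserstein test tends to 1, while the supremum of the powers of all invariant MMD tests of level $\tau$ is at most $\tau+o(1)$.*

### 3.3 Optimal rates

**Theorem 9.** *Let $d\ge1$, $q>1$ and $n$ be large enough.*

1. *We have*
$$c\,n^{-r_{\rm inv}}\le\varepsilon_n^{\rm inv}\le C\,n^{-r_{\rm inv}},$$
*except that the upper bound has an extra factor $\log^2n$ if $q=q_d$ or $(d-2)q=d$. If $q>q_d$ and $(d-2)q<d$, this rate is attained by the fixed kernel $k_\alpha+k_\beta$ whenever $0<\alpha<\alpha_*<\beta<1\wedge\frac q2$.*
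2. *We have*
$$c\,n^{-r_{\rm all}}\le\varepsilon_n^{\rm all}\le\varepsilon_n^{\rm MMD}\le C\,n^{-r_{\rm all}}\log^3n.$$
*The upper bound uses a bounded measurable kernel depending on $n$ and $P_0$.*

**Corollary 10.** *Invariant MMD tests attain the minimax exponent on $\mathcal T_q$ if and only if $q\le q_d$. Here $q_1=(1+\sqrt5)/2$ and $q_2=\sqrt2$. If $q>q_d$ and $(d-2)q<d$, their exponent is also strictly worse than that of the Wasserstein test.*

| $(d,q)$ | best invariant MMD test | Wasserstein test (at least) | minimax |
|---|---|---|---|
| $(1,3/2)$ | $1/3$ | $1/3$ | $1/3$ |
| $(1,2)$ | $2/5$ | $1/2$ | $1/2$ |
| $(2,2)$ | $1/3$ | $1/2$ | $1/2$ |
| $(3,2)$ | $2/7$ | $1/3$ | $1/2$ |
| $(4,4)$ | $1/4$ | $1/4$ | $1/2$ |

Table 1: The exponents $r_{\rm inv}$, $r_W$ and $r_{\rm all}$.

## 4 Conclusion

**Summary.** On moment classes, we have identified the best exponent that translation invariant MMDs can reach, both in the inequality (1) and in one-sample testing. The obstruction comes from fine oscillations in the tail. When it is the only binding one, a sum of two energy kernels is optimal. Kernels whose resolution varies with the location avoid it.

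**Limitations.** The testing lower bounds are worst-case statements and use discrete nulls. They do not contradict the simulations of Modeste and Dombry, whose null is Gaussian. They do not cover thresholds computed from the observed sample, such as permutation thresholds. We have not determined the exact logarithmic factors in Theorem 9.

## 5 Proofs

### 5.1 Proofs related to Section 2

**Proof of Lemma 2.** The measure $\sigma_L$ has zero mass and zero first moment, so the matrix term in (3) vanishes. By (4),
$$|\hat\sigma_L(\xi)|=\frac{|e^{i\xi_1}-1|^2}{2L^d}\prod_{a=1}^d\Big|\sum_{l=1}^L\epsilon_le^{3il\xi_a}\Big|\lesssim L^{-d/2}|e^{i\xi_1}-1|^2.$$
Equation (3) also gives $\int|e^{i\xi_1}-1|^2\,\mathrm d\Lambda\le2\gamma(e_1)$. Both claims follow, using $|e^{i\xi_1}-1|^2\le4$ and $|e^{ix\cdot\xi}-e^{iy\cdot\xi}|\le2$. ∎

**Proof of Theorem 3 (necessity).** We prove point 3, which includes the case $N=0$. Let $\gamma$ be the variogram of $k_0$, and let $h>0$. For $0\le l\le N$, let $\sigma^{(l)}$ be the image of $\sigma_L$ under $x\mapsto h(x+4lLe_1)$. These measures have disjoint supports in $h\mathbb Z^d$.

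By linear algebra, some combination $\sigma=\sum_la_l\sigma^{(l)}$ with $\max_l|a_l|=1$ satisfies $\sigma(f_i)=0$ for all $i$. Complete $m\sigma^+$ and $m\sigma^-$ to probability measures $\mu$ and $\nu$ by adding an atom at 0. For a small $c>0$, this is possible and gives elements of $\mathcal T_q$ whenever $m\le c$ and $m(hL)^q\le c$.

Any coupling of $\mu$ and $\nu$ moves a mass at least $m$ by a distance at least $h$. Together with Lemma 2, applied to the dilated kernel, this gives
$$W_1(\mu,\nu)\ge mh,\qquad d_k(\mu,\nu)\lesssim mL^{-d/2}\gamma(he_1)^{1/2}.$$
Assume (1) and let $L\to\infty$. The choice $h=1$, $m=cL^{-q}$ forces $\rho(q+d/2)\le q$. The choice $h=1/L$, $m=c$ forces $\rho<2/d$, because $\gamma(e_1/L)\to0$. ∎

For the upper bounds we use a multiscale inequality. Let $\phi$ be the density of $\sum_{i\ge1}2^{-i}U_i$, where the $U_i$ are independent and uniform on the unit ball. It is even and supported in that ball. Its Fourier transform is an infinite product of factors that are each $O(1/\|\xi\|)$ and bounded by 1. Hence $\hat\phi$ decays faster than any power and $\phi$ is smooth.

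Put $\phi_h=h^{-d}\phi(\cdot/h)$. By construction $\phi_{2h}=\phi_h*\upsilon_h$, where $\upsilon_h$ is the uniform distribution on the ball of radius $h$. Define
$$D_h(\mu,\nu)=h^{d/2}\|(\mu-\nu)*\phi_h\|_{L^2}.$$
This is the MMD of the kernel $\psi((x-y)/h)$, where $\psi=\phi*\phi$. Below, $h_0$, $h$ and $H$ range over $2^{\mathbb Z}$.

**Lemma 11.** *For $\mu,\nu\in\mathcal T_q$ and $h_0\le H$,*
$$W_1(\mu,\nu)\lesssim h_0+H^{1-q}+\sum_{h_0\le h\le H}h\Big\{\big(h^{-d/2}D_h(\mu,\nu)\big)^\theta+D_h(\mu,\nu)\Big\}.$$

**Proof.** Put $\sigma=\mu-\nu$ and $\ell(h)=\|\sigma*\phi_h\|_{L^1}$. Let $f$ be 1-Lipschitz with $f(0)=0$, and let $g$ be $f$ truncated to $[-H,H]$. Then
$$|\sigma(f-g)|\le2H^{1-q},\qquad|\sigma(g-g*\phi_{h_0})|\le2h_0,\qquad|\sigma(g*\phi_H)|\le H\ell(H).$$
Moreover $g*\phi_h-g*\phi_{2h}=\phi_h*(g-g*\upsilon_h)$ and $\|g-g*\upsilon_h\|_\infty\le h$. Hence $|\sigma(g*\phi_h-g*\phi_{2h})|\le h\ell(h)$. Telescoping and Kantorovich–Rubinstein duality give
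$$W_1(\mu,\nu)\le2h_0+2H^{1-q}+\sum_{h_0\le h\le H}h\,\ell(h).$$

For $R\ge h$, use the Cauchy–Schwarz inequality on the ball of radius $2R$ and the moment bound outside it:
$$\ell(h)\lesssim R^{d/2}h^{-d/2}D_h+R^{-q}.$$
If $D_h=0$, then $\ell(h)=0$. Otherwise take $R=\max\{h,(h^{-d/2}D_h)^{-1/(q+d/2)}\}$. This yields $\ell(h)\lesssim(h^{-d/2}D_h)^\theta+D_h$. ∎

**Proof of Theorem 3 (sufficiency).** Let $k=k_\alpha+k_\beta$ with $\alpha,\beta\in(0,1)$ and $\beta>\alpha_*$. Put $t=d_k(\mu,\nu)$. Since $d_k$ is a distance and $W_1\le2$ on $\mathcal T_q$, we may assume $0<t\le1$.

Plancherel's formula and the bound $|\hat\phi(\xi)|^2\lesssim\|\xi\|^{-d-2\alpha}$ give $D_h\lesssim h^{-\alpha}d_\alpha\le h^{-\alpha}t$. Likewise $D_h\lesssim h^{-\beta}t$.

Apply Lemma 11 with $H\ge1$ and $H\asymp t^{-\theta/(q-1)}$, so that $H^{1-q}\asymp t^\theta$. Up to a constant, the scales $h\ge1$ contribute at most
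$$\sum_{1\le h\le H}\big(h^{\theta(\alpha_*-\beta)}t^\theta+h^{1-\beta}t\big)\lesssim t^\theta+H^{1-\alpha_*}t\asymp t^\theta.$$
Hence, for every $h_0\le1$,
$$W_1(\mu,\nu)\lesssim h_0+t^\theta\sum_{h_0\le h\le1}h^{\theta(\alpha_*-\alpha)}.$$

If $\alpha_*>0$, take $\alpha<\alpha_*$ and let $h_0\to0$. This gives the exponent $\theta$ and proves point 2. If $\alpha_*\le0$, take $h_0\asymp t^{2/(d+2\alpha)}$. Both terms are then of order $h_0$, and a small $\alpha$ gives any exponent below $2/d$. Smaller exponents follow because $t\le1$. By (2), this covers every $\rho$ in point 1. ∎

We next recall an inequality of Fournier and Guillin (2015, Lemmas 5 and 6). Let $S_0=(-1,1]^d$ and $S_l=(-2^l,2^l]^d\setminus(-2^{l-1},2^{l-1}]^d$ for $l\ge1$. Divide $(-2^l,2^l]^d$ into $N_j=2^{jd}$ equal cubes, and let $\mathcal Q_{l,j}$ be the family of their intersections with $S_l$. Then
$$W_1(\mu,\nu)\lesssim\sum_{l,j\ge0}2^{l-j}a_{l,j},\qquad a_{l,j}=\sum_{Q\in\mathcal Q_{l,j}}|\mu(Q)-\nu(Q)|.\tag{6}$$
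Every $\mu\in\mathcal T_q$ satisfies $\mu(S_l)\lesssim m_l:=2^{-lq}$. Hence $a_{l,j}\lesssim m_l$ on $\mathcal T_q$.

**Proof of Proposition 4.** Choose $\eta>0$ with $\rho(d+\eta)<2$, and set
$$k(x,y)=\sum_{l,j\ge0}m_l^{-2}\,2^{-\eta j}\sum_{Q\in\mathcal Q_{l,j}}\mathbb 1_Q(x)\mathbb 1_Q(y).$$
Since $\sqrt{k(x,x)}\lesssim1+\|x\|^q$, this kernel embeds $\mathcal T_q$. By the Cauchy–Schwarz inequality,
$$a_{l,j}\lesssim m_l\min\{1,2^{j(d+\eta)/2}d_k\}\le m_l\,2^{j\rho(d+\eta)/2}d_k^\rho.$$
Inserting this in (6) gives a convergent series times $d_k^\rho$. ∎

### 5.2 Proofs related to Section 3

#### 5.2.1 Proofs of Subsection 3.2

Let $T$ be one of the statistics (5), computed with $k\in\mathcal K_{\rm inv}$ on a sample from $P_0$. The first lemma shows that two atoms of $P_0$ keep $T$ from concentrating.

**Lemma 12.** *Suppose that $\gamma(x)>0$ and $P_0(\{0\})\wedge P_0(\{x\})\ge w>0$. For all $t\in\mathbb R$ and $u>0$,*
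$$\mathbb P(|T-t|\le u)\lesssim\Big(\frac{u}{nw\gamma(x)}\Big)^{1/2}+(nw)^{-1/2}.$$

**Proof.** Write $P_0$ as a mixture in which the component $\frac12(\delta_0+\delta_x)$ has weight $2w$. Condition on the set of the $N$ indices drawn from this component, on the other observations, and on the simulated sample if there is one. The number $Z$ of these $N$ observations that equal $x$ is binomial with parameters $(N,1/2)$.

Each statistic in (5) is then a quadratic polynomial in $Z$ with leading coefficient $2\gamma(x)$. The event $|T-t|\le u$ therefore confines $Z$ to two intervals of length at most $\sqrt{u/\gamma(x)}$. These contain at most $2\sqrt{u/\gamma(x)}+2$ integers, each of conditional probability $O((N+1)^{-1/2})$.

Finally, $N$ is binomial with parameters $(n,2w)$, so $\mathbb E(N+1)^{-1}\le(2nw)^{-1}$. Jensen's inequality concludes the proof. ∎

**Lemma 13.** *Let $P_0$ be a probability measure on $\mathbb Z^d$ with a finite second moment, and let $m>0$. Assume that $P_0\ge m|\sigma_L|$ and $\kappa:=m\sqrt{n/L^d}\le1$. Then $P=P_0+m\sigma_L$ is a probability measure with $W_1(P,P_0)=m$.*

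*For $k\in\mathcal K_{\rm inv}$, put*
$$G(y)=\max_{z,\,z+e_1\in\operatorname{supp}\sigma_L}\big|\langle K(y)-K(P_0),K(z+e_1)-K(z)\rangle\big|,\qquad \mathcal E=(m+\kappa)\gamma(e_1)+\sqrt{m\,P_0(G^2)}.$$
*If $x$ and $w$ are as in Lemma 12, then the rejection probabilities under $P$ and $P_0$ of any MMD test with kernel $k$ differ by at most*
$$C\Big(\frac{\mathcal E}{w\gamma(x)}\Big)^{1/3}+C(nw)^{-1/2}.$$
*If $\gamma(e_1)=0$, they are equal.*

**Proof.** Moving mass within each triple of Definition 1 gives a coupling $(X,Y)$ of $P_0$ and $P$ such that $\mathbb P(X\ne Y)=m$. On that event, $X$ and $Y$ belong to $\operatorname{supp}\sigma_L$ and $Y-X=\pm e_1$. Every coupling moves a mass at least $m$ by a distance at least 1, so $W_1(P,P_0)=m$.

Take independent copies $(X_i,Y_i)$. Let $T'$ be the statistic computed from the $Y_i$, with the same simulated sample as $T$. Put
$$A_i=K(X_i)-K(P_0),\qquad B_i=K(Y_i)-K(X_i),\qquad\Delta=\mathbb EB_1=mK\sigma_L.$$
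If $\gamma(e_1)=0$, then $B_i=0$ and $T'=T$. Assume from now on that $\gamma(e_1)>0$.

We have $\mathbb EA_1=0$. The coupling and Lemma 2 give
$$\mathbb E\|B_1\|^2=2m\gamma(e_1),\qquad\|\Delta\|^2\lesssim\frac{\kappa^2\gamma(e_1)}n,\qquad|\langle A_1,\Delta\rangle|\lesssim\frac{\kappa\gamma(e_1)}{\sqrt n}.\tag{7}$$
Also $|\langle A_i,B_j\rangle|\le G(X_i)\mathbb 1_{\{X_j\ne Y_j\}}$. By the Cauchy–Schwarz inequality and by independence, respectively,
$$\mathbb E|\langle A_1,B_1\rangle|\le\mathcal E,\qquad\mathbb E\langle A_1,B_2\rangle^2\le\mathcal E^2.\tag{8}$$

For the first statistic in (5),
$$T'-T=\Big\|\sum_iB_i\Big\|^2+2\sum_i\langle A_i,B_i\rangle+2(n-1)\sum_i\langle A_i,\Delta\rangle+2\sum_{i\ne j}\langle A_i,B_j-\Delta\rangle.$$
We bound the four terms using (7) and (8).

- The first is nonnegative, with mean at most $n\mathbb E\|B_1\|^2+n^2\|\Delta\|^2\lesssim n\mathcal E$.
- The second has $L^1$ norm at most $2n\mathcal E$.
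- The third is a sum of independent centered variables, with $L^2$ norm $\lesssim n\kappa\gamma(e_1)$.
- In the fourth, summands with different unordered pairs $\{i,j\}$ are orthogonal, so its $L^2$ norm is $\lesssim n\mathcal E$.

For the second statistic, the second term is replaced by $-\sum_i\|B_i\|^2$, which has $L^1$ norm at most $2n\mathcal E$. For the third statistic, there is an additional term $-2\langle R,\sum_jB_j\rangle$, where $R=nK(P_{0,n'}-P_0)$ is independent of the $B_j$. It satisfies
$$\mathbb E\Big\langle R,\sum_jB_j\Big\rangle^2\le\frac{n^2}{n'}\Big(n\,\mathbb E\langle A_1,B_2\rangle^2+n^2\,\mathbb E\langle A_1,\Delta\rangle^2\Big)\lesssim n^2\mathcal E^2.$$
In all three cases, $\mathbb E|T'-T|\lesssim n\mathcal E$.

Condition on the threshold $t$. If exactly one of $T$ and $T'$ exceeds $t$, then for every $u>0$ either $|T'-T|>u$ or $|T-t|\le u$. Apply Markov's inequality and Lemma 12 with $u=n\mathcal E^{2/3}(w\gamma(x))^{1/3}$. ∎

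**Proof of Theorem 6.** We give one construction for each term in the minimum defining $r_{\rm inv}$. In the first two we may assume $\gamma(e_1)>0$, by Lemma 13.

*(a) The exponent $q/(2q+d)$.* Let $L$ be the smallest power of two with $L^{2q+d}\ge n/\delta^2$. Put $m=\frac18(4\sqrt dL)^{-q}$, $w=1/(4d)$ and
$$P_0=m|\sigma_L|+w\sum_{i=1}^d\delta_{e_i}+\Big(\frac34-2m\Big)\delta_0,\qquad P=P_0+m\sigma_L.$$
Both measures have moment of order $q$ at most $1/2$. We have $\kappa\le\delta$ and
$$W_1(P,P_0)=m\asymp(\delta^2/n)^{q/(2q+d)}\ge\delta\,n^{-q/(2q+d)}.$$

Given $k$, choose $x\in\{e_1,\dots,e_d\}$ maximizing $\gamma$. Subadditivity gives $\|K(y)-K(0)\|^2\lesssim\|y\|^2\gamma(x)$ for $y\in\mathbb Z^d$. Hence, with $X\sim P_0$,
$$P_0(G^2)\le2\gamma(e_1)\,\mathbb E\|K(X)-K(0)\|^2\lesssim\gamma(x)^2\,\mathbb E\|X\|^2,$$
and so
$$\frac{\mathcal E}{\gamma(x)}\lesssim m+\kappa+\sqrt{m\,\mathbb E\|X\|^2}.\tag{9}$$
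Here $m\,\mathbb E\|X\|^2\lesssim L^{-q}+L^{2-2q}$. Since $q>1$, the right side of (9) is $\lesssim\delta+n^{-c}$. Lemma 13 gives the claim.

*(b) The exponent $1/d$.* Let $L$ be the smallest power of two with $L^d\ge n$. Write $4L=2^J$, and put $m=\delta$ and $w_j=2^{-j/2}/(16d)$. Define
$$P_0=m|\sigma_L|+\sum_{i=1}^d\sum_{j=0}^Jw_j\,\delta_{2^je_i}+p\,\delta_0,\qquad P=P_0+m\sigma_L,$$
where $p\ge1/2$ makes the total mass 1. Again $\kappa\le\delta$.

Given $k$, let $M=\max_{i,j}w_j\gamma(2^je_i)$, so that $\gamma(2^je_i)\lesssim2^{j/2}M$ for $0\le j\le J$. We claim that
$$|\gamma(z+e_1)-\gamma(z)|\lesssim M\qquad\text{for }z\in\mathbb Z^d\cap[-2^J,2^J]^d.\tag{10}$$
The argument is that of Marchaud's inequality. By polarization,
$$\langle K(y)-K(y'),K(z)-K(z')\rangle=\gamma(y-z')+\gamma(y'-z)-\gamma(y-z)-\gamma(y'-z').\tag{11}$$
With the Cauchy–Schwarz inequality, this gives $|\gamma(z+2v)-2\gamma(z+v)+\gamma(z)|\le2\gamma(v)$ for all $z$ and $v$. The difference quotients $g_j=2^{-j}(\gamma(z+2^je_1)-\gamma(z))$ therefore satisfy
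$$|g_{j+1}-g_j|\le2^{-j}\gamma(2^je_1)\lesssim2^{-j/2}M,\qquad 0\le j<J.$$
Binary expansion of the coordinates and subadditivity of $\sqrt\gamma$ show that $\gamma\lesssim2^{J/2}M$ on $\mathbb Z^d\cap[-2^{J+1},2^{J+1}]^d$. Thus $|g_J|\lesssim M$. Summing over $j$ gives $|g_0|\lesssim M$, which is (10).

Since $P_0$ is supported in $[0,2^J]^d$, (10) and (11) give $G\lesssim M$ on its support. Also $\gamma(e_1)\lesssim M$. Hence $\mathcal E\lesssim\sqrt\delta\,M$.

Apply Lemma 13 with the atom at which $M$ is attained. Its weight satisfies $nw_j\gtrsim\sqrt n$, so the rejection probabilities differ by at most $C(\delta^{1/6}+n^{-1/4})$. Finally, dilate both measures by the factor $1/(4\sqrt dL)$. They then lie in the unit ball, and their Wasserstein distance is of order $\delta n^{-1/d}$. The bound on the tests is preserved because $\mathcal K_{\rm inv}$ is stable under dilations.

*(c) The exponent $1-1/q$.* Take $P_0=\delta_0$, and obtain $P$ by moving a mass $\delta/n$ to the point $(n/\delta)^{1/q}e_1$. Then $P\in\mathcal T_q$ and $W_1(P,P_0)=(\delta/n)^{1-1/q}$. The two samples coincide with probability at least $1-\delta$, so the claim holds for every test. ∎

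**Proof of Proposition 8.** Let $L$ be the smallest power of two with $L^7\ge n\log n$, and let $m=cL^{-3}$. The atoms of $|\sigma_L|$ have mass at most $1/L$ and lie in $[2,4L]$. Hence $m|\sigma_L|\le P_0/2$ for a small constant $c$. Put $P^{(n)}=P_0+m\sigma_L$.

Both $m$ and $\kappa$ tend to 0, and $P_0$ has a finite second moment. Estimate (9) and Lemma 13, with $x=1$ and $w=P_0(\{1\})$, give the claim on invariant tests.

On the other hand, $W_1(P^{(n)},P_0)\asymp(n\log n)^{-3/7}$. The measures have uniformly bounded moments of order $5/2$, so their empirical measures are at expected distance $O(n^{-1/2})$ from them. The power of the Wasserstein test therefore tends to 1. ∎

#### 5.2.2 Proofs of Subsection 3.3

**Proof of Theorem 9 (first point).** The lower bound follows from Theorem 6, with $\delta$ fixed so that $C\delta^{1/6}<1-2\tau$.

For the upper bounds, suppose that $\mathbb E\,d_k^2(P_n,P)\le v$ for all $P\in\mathcal T_q$. By the Markov and triangle inequalities, the test $d_k(P_n,P_0)>\sqrt{v/\tau}$ has level at most $\tau$, and it has power at least $1-\tau$ whenever
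$$d_k(P,P_0)>2\sqrt{v/\tau}.\tag{12}$$
For $k=k_\alpha+k_\beta$ as in the statement, $\mathbb E\,d_k^2(P_n,P)\le\mathbb E\,k(X_1,X_1)/n\le4/n$. Theorem 3 then gives the rate $n^{-\theta/2}$, which equals $n^{-r_{\rm inv}}$ by (2).

In the general case, take $h_0\le1\le H$ with $h_0\asymp n^{-1/d}$ and $H\asymp n^{1/q}$. Put $s=q\wedge2$ and $v_h=(1\wedge h^{-s})/n$. Since $\psi(0)-\psi(x)\lesssim1\wedge\|x\|^2$,
$$\mathbb E\,D_h^2(P_n,P)\lesssim\frac1n\,\mathbb E\big(1\wedge\|X_1/h\|^2\big)\le v_h.$$
For $h_0\le h\le H$, define
$$b_h'=h\,(h^{-d}v_h)^{\theta/2},\quad b_h''=h\,v_h^{1/2},\quad b_h=b_h'+b_h'',\quad Z=\sum_hb_h^{1/2},\quad\pi_h=b_h^{1/2}/Z,$$
and take
$$k(x,y)=\sum_h\frac{\pi_h}{v_h}\,\psi\Big(\frac{x-y}h\Big).$$
Then $\mathbb E\,d_k^2(P_n,P)\lesssim\sum_h\pi_h=1$. If (12) fails, then $D_h(P,P_0)\lesssim(v_h/\pi_h)^{1/2}\le v_h^{1/2}/\pi_h$. Lemma 11 gives
$$W_1(P,P_0)\lesssim h_0+H^{1-q}+\sum_h\frac{b_h}{\pi_h}\lesssim n^{-r_{\rm inv}}+Z^2.$$

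It remains to bound $Z$. The sum $\sum_h(b_h'')^{1/2}$ is $\lesssim n^{-(1-1/q)/2}$ if $q<2$, and $\lesssim n^{-1/4}\log n$ if $q\ge2$. Both bounds are $\lesssim n^{-r_{\rm inv}/2}$, since $r_{\rm inv}<1/2$. Next,
$$b_h'=n^{-\theta/2}h^{\theta\alpha_*}\quad(h\le1),\qquad b_h'=n^{-\theta/2}h^{\theta(\alpha_*-s/2)}\quad(h\ge1).$$
We have $b_{h_0}'\asymp n^{-1/d}$ and $b_1'=n^{-\theta/2}$. The second sequence decreases unless $\alpha_*\ge s/2$. In that case $s=q$, because $\alpha_*<1$, and $b_H'\asymp n^{-(1-1/q)}$. Thus $\max_hb_h'\lesssim n^{-r_{\rm inv}}$.

Both sequences are geometric, with ratio different from 1 unless $(d-2)q=d$ or $q=q_d$. Hence $Z\lesssim n^{-r_{\rm inv}/2}$, with an extra factor $\log n$ in these two cases. ∎

**Proof of Theorem 9 (second point).** *Lower bound.* Construction (c) gives $\varepsilon_n^{\rm all}\gtrsim n^{-(1-1/q)}$. For the other two terms we use the argument of Paninski (2008).

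Let $P_0$ be uniform on $N$ pairs of points in the unit ball, all $2N$ points being at mutual distance $\gtrsim N^{-1/d}$. For $\zeta\in\{-1,1\}^N$ and $0<\eta\le1$, let $P_\zeta$ give the masses $(1\pm\eta\zeta_i)/(2N)$ to the two points of pair $i$. Then $W_1(P_\zeta,P_0)\gtrsim\eta N^{-1/d}$. The $\chi^2$ divergence from $P_0^{\otimes n}$ of the uniform mixture of the $P_\zeta^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E_{\zeta,\zeta'}\Big(1+\frac{\eta^2}N\sum_i\zeta_i\zeta_i'\Big)^n\le\exp\Big(\frac{n^2\eta^4}{2N}\Big).$$
Take $(N,\eta)=(1,c/\sqrt n)$ or $(N,\eta)=(n^2,c)$, with $c$ small. The total variation distance is then below $1-2\tau$. This gives the lower bounds $n^{-1/2}$ and $n^{-2/d}$, up to constants.

*Upper bound.* We use the notation of (6), with $\mu=P$ and $\nu=P_0$. Let $I=\{(l,j):N_j^{1/2}\le nm_l\}$, so that $1\le|I|\lesssim\log^2n$. Define $k=\sum_{(l,j)\in I}k_{l,j}$, where
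$$k_{l,j}(x,y)=N_j^{-1/2}\sum_{Q\in\mathcal Q_{l,j}}\frac{\mathbb 1_Q(x)\mathbb 1_Q(y)}{w_Q},\qquad w_Q=P_0(Q)+\frac{m_l}{N_j}.$$
Put $t_{l,j}=n\,d^2_{k_{l,j}}(P,P_0)$ and $t=\sum_It_{l,j}=n\,d_k^2(P,P_0)$. For $(l,j)\in I$,
$$\|k_{l,j}\|^2_{L^2(P\otimes P)}=\frac1{N_j}\sum_Q\frac{P(Q)^2}{w_Q^2}\le2+\frac2{m_l}\sum_Q\frac{(P(Q)-P_0(Q))^2}{w_Q}\le2+2t_{l,j}.$$

Let $\Gamma$ be the covariance operator of $K(X_1)$ under $P$. It is dominated by the uncentered second moment operator, so
$$\|\Gamma\|_{\rm HS}\le\|k\|_{L^2(P\otimes P)}\le\sqrt{2|I|(|I|+t)}.$$
Let $U$ be the second statistic in (5) divided by $n-1$, and let $\Delta=K(P-P_0)$. Then $\mathbb EU=t$, and the Hoeffding decomposition gives
$$\operatorname{Var}U=4n\langle\Gamma\Delta,\Delta\rangle+\frac{2n}{n-1}\|\Gamma\|_{\rm HS}^2\le4t\|\Gamma\|_{\rm HS}+4\|\Gamma\|_{\rm HS}^2.$$
Under $P_0$ the variance is at most $8|I|^2$, so the test $U>|I|\sqrt{8/\tau}$ has level at most $\tau$. If $t\ge\lambda|I|$ with $\lambda\ge1$, the variance is $\lesssim t^2/\sqrt\lambda$. For a large constant $\lambda$, Chebyshev's inequality then gives power at least $1-\tau$.

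Suppose instead that $t<\lambda|I|$, and put $y_{l,j}=N_j^{1/2}/(nm_l)$. For $(l,j)\in I$, the Cauchy–Schwarz inequality and $\sum_Qw_Q\lesssim m_l$ give $a_{l,j}\lesssim m_l\,y_{l,j}^{1/2}\log n$. Outside $I$ we have $y_{l,j}>1$ and $a_{l,j}\lesssim m_l$. By (6),
$$W_1(P,P_0)\lesssim\log n\sum_{l,j\ge0}2^{l-j}m_l\,\big(1\wedge y_{l,j}^{1/2}\big).$$
With $r=r_{\rm all}\le1/2$, each summand is at most
$$2^{l-j}m_l\,y_{l,j}^{\,r}=n^{-r}\,2^{l(1-q(1-r))}\,2^{-j(1-rd/2)}\le n^{-r}.$$
Each summand is also at most $2^{l(1-q)-j}$, so those with $\max\{l,j\}>C\log n$ sum to $O(1/n)$ for a suitable $C$. Hence $W_1(P,P_0)\lesssim n^{-r}\log^3n$. ∎

**Proof of Corollary 10.** If $q\le q_d$, then $1-1/q\le\theta/2<1/2$ by (2). Also $d(q-1)\le2q-q^2\le q$, so $1-1/q\le1/d$. Hence $r_{\rm inv}=r_{\rm all}=1-1/q$.

If $q>q_d$, then $r_{\rm inv}\le\theta/2<\min\{1/2,1-1/q\}$ and $r_{\rm inv}<2/d$, so $r_{\rm inv}<r_{\rm all}$. If moreover $(d-2)q<d$, then $\theta/2<1/d$, and so $r_{\rm inv}<r_W$. ∎
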